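# The average run length of the multi-sensor mixture procedure, from dense to very sparse mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixture procedure of Xie and Siegmund monitors $N$ normal data streams for a change in a hypothesized fraction $p_0$ of them. Their asymptotic formula for its average run length (ARL) requires a fixed $p_0$, a threshold proportional to $N$, and windows of polynomially bounded length. We remove all three restrictions. One formula gives the ARL and the exponential limit law for every $N$ and every $p_0\in[1/N,1]$, with or without a window limit, once the ARL is large and exceeds every power of $\log N$. We determine when it reduces to the earlier approximation. For $p_0=1/N$ the transition occurs where the logarithm of the ARL has order $(\log N)^{1/2}$. Below it, a false alarm is caused by a bounded number of streams, and the earlier approximation can be wrong by an unbounded factor, which we compute. We also obtain the ARL for Chan's detectability score.

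## 1. Introduction

Since the work of Page [11] and Lorden [10], the threshold of a sequential detection rule has usually been chosen by prescribing its average run length (ARL), the mean time to an alarm when nothing changes. For one normal sequence with unknown post-change mean, the asymptotic ARL of the generalized likelihood ratio (GLR) rule was found by Siegmund and Venkatraman [14].

Xie and Siegmund [18] considered $N$ sensors, of which an unknown subset is affected. Their procedure soft-thresholds the GLR statistic of each sensor according to a hypothesized fraction $p_0$, and compares the sum with a threshold $b$. Their Theorem 1 gives the ARL when $p_0$ and $b/N$ are fixed, $N\to\infty$, and the window length is at most a power of $b$. It rests on the tail approximation of Siegmund, Yakir and Zhang [15, 16] for a fixed smooth score, and it is extended to the nonsmooth scores of interest by an interchange of limits. Cao, Xie and Gebraeel [3] treat slope changes under the same scaling. In this regime the ARL is exponential in $N$, and a positive fraction of the sensors takes part in each false alarm.

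Later work has emphasized sparser problems; see [9] for a survey. Chan [4] showed that a modified mixture procedure has optimal delay when the logarithm of the ARL is $N^\zeta$, $0<\zeta<1$, and $p_0\to0$ at a suitable rate. He controls the ARL by a Bonferroni inequality. Chen, Wang and Samworth [6] also give a lower bound for the ARL of their procedure. We know of no asymptotically exact ARL for a mixture procedure with $p_0\to0$.

In this paper $N$, $p_0$, $b$ and the window limits vary together. We prove a single asymptotic formula for the ARL and evaluate it in the three cases that can arise. If many sensors take part in a false alarm, it agrees with the formula of [18]. If $N$ is fixed, it differs by a Stirling factor. If $N$ is large but few sensors take part, their number remains random, and the answer is a Bessel-type series.

Sections 2 and 3 give the notation and the procedures. Section 4 states and proves the main theorem. Section 5 treats general fixed scores and Chan's score, and Section 6 contains some discussion.

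## 2. Assumptions and formulation

We work under the hypothesis of no change, so the observations $y_{n,t}$, $1\le n\le N$, $t\ge1$, are independent standard normal variables. A *window* is a pair of integers $v=(k,t)$ with $0\le k<t$, and its length is $t-k$. Let $U_v\in\mathbb R^N$ have coordinates $(t-k)^{-1/2}\sum_{i=k+1}^ty_{n,i}$. Given integers $1\le m_0<m_1\le\infty$, a window is *admissible* if $m_0\le t-k<m_1$.

Limits are taken along a sequence of problems in which every parameter may vary. Positive constants $c,C$ do not depend on the position in the sequence, and $\asymp$ denotes equality up to such constants. We pass to subsequences freely. Throughout, $Z$ is a standard normal variable with density $\phi$ and distribution function $\Phi$, and $U$ is a standard normal vector in $\mathbb R^N$.

## 3. Detection procedures

For a score $g$, put $G(x)=\sum_{n=1}^Ng(x_n)$ and

$$
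T=\inf\{t:\ G(U_{k,t})\ge b\text{ for some admissible }(k,t)\}.
$$

The rules $T_2$ and $T_4$ of [18] use, respectively, the *mixture scores*

$$
g(u)=\log\big(1-p_0+p_0e^{(u^+)^2/2}\big),\qquad g(u)=\big[(u^+)^2/2+\log p_0\big]^+, \tag{3.1}
$$

where $0<p_0\le1$. Chan [4] uses

$$
g(u)=\log\big(1-p_0+2(\sqrt2-1)\,p_0e^{(u^+)^2/4}\big). \tag{3.2}
$$

We write $L=\log(1/p_0)$.

## 4. Properties of the detection procedures

### 4.1. Average run length

Let $\psi(\theta)=\log\mathbb Ee^{\theta g(Z)}$. Suppose $b>N\mathbb Eg(Z)$, and define $\theta>0$ by $\dot\psi(\theta)=b/N$. For the scores (3.1) this equation has a unique solution, and $\theta<1$. With all functions evaluated at $\theta$, put

$$
\gamma=\tfrac12\theta^2\,\mathbb E\big[g'(Z)^2e^{\theta g(Z)-\psi}\big],\quad
\ell=N(\theta\dot\psi-\psi),\quad
\omega=\theta(N\ddot\psi)^{1/2},\quad
q_0=\frac{e^{-\ell}}{\omega\sqrt{2\pi}}.
$$

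Let $\nu(x)=2x^{-2}\exp\{-2\sum_{n\ge1}n^{-1}\Phi(-x\sqrt n/2)\}$, which tends to $1$ as $x\downarrow0$ [13]. Set $\beta(x)=x^2\nu^2(\sqrt{2x})$ and

$$
D(x)=\int_{m_0}^{m_1}\beta(x/w)\,dw=x\int_{(2x/m_1)^{1/2}}^{(2x/m_0)^{1/2}}y\nu^2(y)\,dy .
$$

In this notation the approximation in Theorem 1 of [18] is $\mathbb ET\sim1/\lambda_0$, where

$$
\lambda_0=q_0D(N\gamma).
$$

We replace $\lambda_0$ by

$$
\lambda=\mathbb E\big[D\big(\theta^2|\nabla G(U)|^2/2\big);\ G(U)\ge b\big].
$$

Finally let $\kappa=Np_0/(4\pi L)^{1/2}$ and $\eta=(\kappa\ell)^{1/2}$. Both are infinite if $p_0=1$.

**Theorem 1.** *Let $g$ be either score in (3.1), and assume*

$$
\liminf Np_0>0,\qquad \frac{\ell}{\log(2+L)}\to\infty,\qquad (N\gamma+L)\,\frac{m_1-m_0}{m_0}\to\infty. \tag{4.1}
$$

*Then $\lambda T$ converges in law to a standard exponential variable, and $\mathbb ET\sim1/\lambda$. Moreover:*

(a) *If $N\to\infty$ and $\eta\to\infty$, then $\lambda\sim\lambda_0$.*

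(b) *If $N\to\infty$ and $\eta$ is bounded, then*

$$
\lambda\sim q_0\sqrt{4\pi\eta}\,e^{-2\eta}\sum_{j\ge1}\frac{\eta^{2j-1}}{j!\,(j-1)!}\,D(jL).
$$

(c) *If $N$ is fixed, then $\lambda\sim c_N\lambda_0$, where $c_N=\sqrt{2\pi}\,(N/2)^{(N-1)/2}e^{-N/2}/\Gamma(N/2)$.*

**Remarks.** (i) The proof shows that $N\gamma\to\infty$ under the first two conditions in (4.1). The third is therefore automatic if $m_0$ is bounded or $m_1\ge2m_0$, and in particular if $m_1=\infty$. For bounded $m_0$ the proof also gives $\log\mathbb ET\sim\ell$. Since $L\le\log N+O(1)$, the second condition holds whenever $e^\ell$ grows faster than every power of $\log(N+2)$.

(ii) For fixed finite $m_0,m_1$, the condition in (a) is necessary as well as sufficient for $\mathbb ET\sim1/\lambda_0$. Indeed $D(x)\to m_1-m_0$ as $x\to\infty$, so in case (b)

$$
\lambda/\lambda_0\sim\sqrt{4\pi\eta}\,e^{-2\eta}I_1(2\eta),
$$

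where $I_1$ is the modified Bessel function. The right-hand side is less than one, because

$$
I_1(x)=\frac x\pi\int_{-1}^1e^{xt}(1-t^2)^{1/2}\,dt<\frac{e^x}{\sqrt{2\pi x}}.
$$

In case (c), $c_N<1$ by Stirling's inequality. The values $c_1\approx0.86$ and $c_2\approx0.92$ are consistent with the observation in [18] that the approximation is roughly correct even for one or two sensors.

(iii) For fixed $m_0$ and $m_1=\infty$, $D$ is asymptotically linear, and $I_1$ is replaced by $I_0$ in the ratio above. With either choice of windows, $\lambda_0\mathbb ET\to\infty$ when $\eta\to0$.

(iv) Case (a) contains $p_0=N^{-\alpha}$ for every $0\le\alpha<1$. For $p_0=1/N$ we have $\eta^2=\ell/(4\pi\log N)^{1/2}$, which gives the transition described in the abstract.

### 4.2. Reduction to two windows

We first give a criterion that involves at most two windows at a time and places no restriction on the dimension. It follows the Poisson clumping approach [1]. Related criteria for asymptotically Gaussian fields appear in [5], and Poisson approximation after declumping is applied to scan statistics in [8].

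Let $X:\mathbb R^N\to\mathbb R$ be locally Lipschitz. Let $\xi$ be an independent copy of $U$, and for $0\le\rho\le1$ put $\delta=(1-\rho^2)^{1/2}$ and $U'=\rho U+\delta\xi$. Abbreviate

$$
X=X(U),\quad X'=X(U'),\quad X_v=X(U_v),\quad Q=|\nabla X(U)|^2/2,\quad q=\mathbb P\{X\ge0\}.
$$

**Proposition 1.** *Suppose that $q>0$ and that, for some $\Lambda\to\infty$, the following conditions hold.*

(C1) *For each $y\in[-1,0]$, $\mathbb P\{X\ge y\}\sim qe^{-y}$. Given $X\ge y$, $Q/\Lambda$ converges in law to a variable $R>0$ whose law does not depend on $y$.*

(C2) $\mathbb E[Q^3;X\ge-1]=O(q\Lambda^3)$.

(C3) *If $1-\rho=O(1/\Lambda)$, then, given $X\ge-1$,*

$$
X'-X-\delta\,\nabla X(U)\cdot\xi+2(1-\rho)Q\to0\quad\text{in probability.}
$$

(C4) *There are a set $\mathcal G\subset\mathbb R^N$ and a value $\rho=\rho_1\in[1/2,1)$ such that $\tau=\Lambda(1-\rho_1)$ satisfies $\tau/\log\Lambda\to\infty$, and*

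$$
\mathbb P\{X\ge-1,\ U\notin\mathcal G\}=o(q),\qquad
\mathbb P\{X\ge-1,\ X'\ge-1,\ U\in\mathcal G\}\le qe^{-c\tau}.
$$

(C5) $\Lambda(m_1-m_0)/m_0\to\infty$.

*Let $T$ be the first $t$ such that $X_{k,t}\ge0$ for some admissible $(k,t)$, and let $\lambda=\mathbb E[D(Q);X\ge0]$. Then $\lambda\sim q\,\mathbb ED(R\Lambda)$, $\lambda T$ is asymptotically standard exponential, and $\lambda\mathbb ET\to1$.*

**Proof.** (i) *The rate.* The function $\beta$ is continuous and increasing, with $\beta(x)\sim x^2$ at $0$ and $\beta(\infty)=1$. Hence, uniformly in $x,m_0,m_1$, the ratio $D(rx)/D(x)$ is at most $C(1+r^2)$ and tends to $1$ as $r\to1$. By (C1) and (C2), $\mathbb ER^3<\infty$ and

$$
\lambda\sim q\,\mathbb ED(R\Lambda)=q\int_{m_0}^{m_1}\bar\beta(\Lambda/w)\,dw,\qquad \bar\beta(x)=\mathbb E\beta(Rx). \tag{4.2}
$$

Here $\bar\beta(x)\asymp\min(1,x^2)$, and $\bar\beta(x)\sim x^2\mathbb ER^2$ as $x\to0$.

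(ii) *Joint exceedances.* Let $A=\{x\in\mathcal G:X(x)\ge-1\}$ and $p(\rho)=\mathbb P\{U\in A,U'\in A\}$. The Hermite expansion of $1_A$ gives $p(\rho)=\sum_kc_k\rho^k$ with $c_k\ge0$. Thus $p$ is increasing, and $\log p(e^{-t})$ is convex in $t$.

Interpolating between $p(1)\le Cq$ and $p(\rho_1)\le qe^{-c\tau}$ gives $p(\rho)\le Cqe^{-c\Lambda(1-\rho)/2}$ for $\rho\ge\rho_1$. For $\rho<\rho_1$ we have $p(\rho)\le qe^{-c\tau}\le Cq\Lambda^{-3}$. Therefore

$$
p(\rho)\le Cq\,[\Lambda(1-\rho)]^{-3},\qquad 0\le\rho<1. \tag{4.3}
$$

Taking $\rho=0$ gives $q=O(\Lambda^{-3})$. Since $\lambda\le Cq\Lambda$, it follows that $1/\lambda\ge c\Lambda^2$.

The correlation of two windows, viewed as intervals $I,I'$, is $|I\cap I'|/(|I||I'|)^{1/2}$. Let $j$ be their distance in the maximum norm. If they overlap and both have length at most $w$, then $1-\rho\ge j/(2w)$. If both have length at least $w$, then $1-\rho\le2j/w$.

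(iii) *Oscillation.* For Lipschitz $f$, differentiation along $U\cos\alpha+\xi\sin\alpha$, $0\le\alpha\le\arccos\rho$, gives the Maurey–Pisier inequality [12]

$$
\mathbb E|f(U')-f(U)|^6\le C(1-\rho)^3\,\mathbb E|\nabla f(U)|^6 .
$$

Let $-1\le y-\varepsilon<y\le0$ and $f=\min\{1,(X-y+\varepsilon)^+/\varepsilon\}$. The inequality applies to this locally Lipschitz function as well, and by (C2), $\mathbb E|\nabla f|^6\le C\varepsilon^{-6}q\Lambda^3$.

Consider a square of windows with side $\Delta$ and a corner $v$ of length $w\ge2\Delta$. At level $i$ of a dyadic chaining there are $O(4^i)$ increments of $f$, each with sixth moment at most $C\varepsilon^{-6}q(2^{-i}\Lambda\Delta/w)^3$. Summing the $L^6$ norms of their maxima gives

$$
\mathbb P\Big\{X_v<y-\varepsilon,\ \max_{v'\in\text{square}}X_{v'}\ge y\Big\}\le C\varepsilon^{-6}q\,(\Lambda\Delta/w)^3. \tag{4.4}
$$

(iv) *The case $m_0=O(\Lambda)$.* Fix $x>0$ and $y\in[-1/2,0]$, and let $m\sim x/\lambda$. We show that

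$$
\mathbb P\{X_{k,t}<y\text{ for all admissible }(k,t)\text{ with }t\le m\}\to\exp(-xe^{-y}). \tag{4.5}
$$

Take a large constant $M$ and put $m_1'=\min(m_1,\lceil M\Lambda\rceil)$. If $m_1'<m_1$, then $\lambda\ge cq\Lambda$ with $c$ independent of $M$. For $w\ge M\Lambda$, cover the windows with lengths in $[w,2w)$ by $O(m\Lambda^2/w)$ squares of side $\lfloor w/\Lambda\rfloor$. By (C1) and (4.4), each square contains an exceedance of $y$ with probability $O(q)$. Summing over dyadic $w$ shows that discarding all lengths $w\ge m_1'$ changes the probability in (4.5) by $O(1/M)$. It also changes (4.2) by a fraction $O(1/M)$. By (4.2), at most $C_M/q$ windows remain.

Fix an integer $K$. Let $I_v$ indicate that $X_v\ge y$, that $U_v\in\mathcal G$, and that $X_v$ is largest among the remaining windows within distance $K$, with ties broken by a fixed order. By the first part of (C4), outside an event of probability $o(1)$ an exceedance occurs if and only if $\sum I_v>0$.

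Write $v\leftrightarrow v'$ if the two intervals overlap after each is extended by $K$ at both ends. Then $I_v$ is independent of the family of all $I_{v'}$ not so related. Theorem 1 of [2] states that in this situation

$$
\Big|\mathbb P\Big\{\sum I_v=0\Big\}-e^{-\sum\mathbb EI_v}\Big|
\le\sum_{v\leftrightarrow v'}\mathbb EI_v\,\mathbb EI_{v'}+\sum_{v\leftrightarrow v',\,v\ne v'}\mathbb EI_vI_{v'} .
$$

The first sum is $O(q\Lambda^2)=o(1)$. In the second, pairs within distance $K$ contribute nothing. A related pair at distance $j>K$ has $\Lambda(1-\rho)\ge c_Mj$. By (4.3), the second sum is at most $C_M\sum_{j>K}j\cdot j^{-3}\le C_M/K$.

It remains to evaluate $\mathbb EI_v$. Let $w$ be the length of $v=(k,t)$. If $w/\Lambda\to0$, then (4.3) and (C4) give $\mathbb EI_v\sim qe^{-y}$, whichever of the neighbors of $v$ are present.

Suppose that $w/\Lambda\to\alpha>0$ and that all neighbors are present. The windows $(k+i,t+j)$ and $(k+i',t+j')$ have correlation

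$$
1-\frac{|i-i'|+|j-j'|}{2w}+O(w^{-2}).
$$

Regress the neighbors on $U_v$. The residuals are jointly normal and independent of $U_v$. By (C1) and (C3), given $X_v\ge y$, the differences $X_{k+i,t+j}-X_v$ converge jointly to $S_i+\tilde S_j$. Here, given $R$, the four one-sided random walks $(S_{\pm i})_{i\ge0}$, $(\tilde S_{\pm j})_{j\ge0}$ are independent and have $N(-R/\alpha,2R/\alpha)$ steps. The maximum is at the origin exactly when all four walks stay negative for $K$ steps. Call the probability of this event $\bar\beta_K(1/\alpha)$. Spitzer's formula

$$
\mathbb P\{S_i<0\text{ for all }i\ge1\}=\exp\Big(-\sum_{n\ge1}n^{-1}\mathbb P\{S_n>0\}\Big)
$$

([13], Chapter VIII), applied given $R$, shows that $\bar\beta_K(1/\alpha)\downarrow\bar\beta(1/\alpha)$. By Dini's theorem the convergence is uniform on $0\le\alpha\le M$.

Windows that lack a neighbor because they are near time $0$ or $m$ form a vanishing fraction, since $m/\Lambda\to\infty$. So do those with length within $2K$ of $m_0$ or $m_1'$, unless $m_1'-m_0$ stays bounded. In that case (C5) makes all lengths $o(\Lambda)$, and missing neighbors do not matter. Hence

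$$
\sum\mathbb EI_v\sim mqe^{-y}\int_{m_0}^{m_1'}\bar\beta_K(\Lambda/w)\,dw .
$$

Letting $K\to\infty$ and then $M\to\infty$ proves (4.5).

(v) *The case $m_0/\Lambda\to\infty$.* Fix a small $\zeta>0$ and put $\Delta=\lfloor\zeta m_0/\Lambda\rfloor$. Windows with endpoints in $\Delta\mathbb Z$ form a copy of the original model. Step (iv) applies to this copy with window limits $m_0/\Delta+O(1)$ and $m_1/\Delta+O(1)$, whose difference diverges by (C5). Its rate per unit of original time is asymptotic to

$$
q\int_{m_0}^{m_1}\Delta^{-2}\bar\beta(\Lambda\Delta/w)\,dw .
$$

Since $\Lambda\Delta/w\le\zeta$, the limit points of the ratio of this rate to $\lambda$ tend to $1$ as $\zeta\to0$.

The admissible grid windows give a lower bound for $\mathbb P\{T\le m\}$. For an upper bound, use level $-\varepsilon$ at the corners of the grid squares that cover the admissible windows. By (4.4), the probability that this misses an exceedance of $0$ is at most

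$$
C\varepsilon^{-6}\,qm\,\Delta^{-2}\int_{m_0}^{m_1}(\Lambda\Delta/w)^3\,dw\le C\varepsilon^{-6}\zeta x .
$$

Letting $\zeta\to0$ and then $\varepsilon\to0$ gives (4.5) with $y=0$.

(vi) *The mean.* Disjoint blocks of observations are independent, so $\mathbb P\{T>jm\}\le\mathbb P\{T>m\}^j$. With $m=\lceil1/\lambda\rceil$ this shows that $\lambda T$ is uniformly integrable. ∎

### 4.3. Change of measure

From now on $X=\theta(G-b)$. All our scores satisfy $|g'(u)|\le Ce^{C|u|}$ and have $\psi$ finite near $\theta$. As in [15, 16], define $d\mathbb P_\theta/d\mathbb P=e^{X+\ell}$. Under $\mathbb P_\theta$ the coordinates of $U$ are independent with density $\varphi_\theta=e^{\theta g-\psi}\phi$, the law of $\xi$ is unchanged, and $X$ has mean $0$ and variance $\omega^2$. We write $Z,\xi,Z'$ for one coordinate of $U,\xi,U'$, and put $Y=g(Z)$ and $Y'=g(Z')$.

The expression in (C3) is the sum over the sensors of

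$$
\mathcal E=\theta\,[Y'-Y-\delta g'(Z)\xi]+(1-\rho)\theta^2g'(Z)^2 .
$$

For (C4), let $h(u)=\mathbb E[e^{\theta(Y'-Y)/2}\mid Z=u]$. Markov's inequality gives

$$
\mathbb P\{X\ge-1,X'\ge-1,U\in\mathcal G\}\le e\,\mathbb E[e^{(X+X')/2};U\in\mathcal G]=e^{1-\ell}\,\mathbb E_\theta\Big[\prod_nh(U_n);U\in\mathcal G\Big]. \tag{4.6}
$$

Since $\mathbb E_\theta e^{\theta(Y'-Y)}=1$,

$$
\mathbb E_\theta h(Z)=1-\tfrac12\mathbb E_\theta\big(e^{\theta(Y'-Y)/2}-1\big)^2\le1. \tag{4.7}
$$

Divide the sensors into two halves whose sizes differ by at most one. Using one part of a sample to smooth the other is a standard device in conditional limit theorems; see [7].

**Lemma 4.1.** *Let $N\to\infty$ and $\Lambda=N\gamma\to\infty$, and put $W=1+(Q/\Lambda)^3$. Assume the following.*

(M1) *For each $k\ge2$, $N\mathbb E_\theta[\theta g'(Z)]^{2k}=o(\Lambda^k)$. Whenever $1-\rho+\varepsilon^2=O(1/\Lambda)$,*

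$$
N\theta^2\mathbb E_\theta[g(\rho Z)-g(Z)]^2\to0,\qquad
\mathbb E_\theta(1+\xi^2)[g'(\rho Z+\varepsilon\xi)-g'(Z)]^2=o\big(\mathbb E_\theta g'(Z)^2\big).
$$

(M2) *There is an event $\mathcal B$ such that, for each $y\in[-1,0]$ and every $F\ge0$ depending only on the $(U_n,\xi_n)$ in one half,*

$$
\mathbb P\{X\ge y,\mathcal B^c\}\sim q_0e^{-y},\quad
\mathbb E[F;X\ge-1,\mathcal B^c]\le Cq_0\mathbb E_\theta F,\quad
\mathbb E[W;X\ge-1,\mathcal B]=o(q_0).
$$

*Then $q\sim q_0$, and* (C1)–(C3) *hold with $R=1$.*

**Proof.** By (M1), the contribution of either half to $Q/\Lambda$ has bounded moments under $\mathbb P_\theta$ and tends to $1/2$ in probability. With (M2), this gives $q\sim q_0$, (C1) and (C2).

For (C3), write

$$
\mathcal E=\theta\delta\xi\int_0^1[g'(\rho Z+r\delta\xi)-g'(Z)]\,dr+\theta[g(\rho Z)-g(Z)]+(1-\rho)\theta^2g'(Z)^2 .
$$

Then (M1) gives $N\mathbb E_\theta\mathcal E^2\to0$.

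Put $Z_r=rZ+(1-r^2)^{1/2}\xi$ and $f=e^{\theta g-\psi}$. Gaussian integration by parts gives $\frac{d}{dr}\mathbb E[f(Z)g(Z_r)]=\mathbb E[f'(Z)g'(Z_r)]$. It is valid because $f,f'\in L^p$ for some $p>1$, while $g,g'$ have all moments. Thus

$$
N\mathbb E_\theta\mathcal E=N\theta^2\int_\rho^1\mathbb E_\theta\big[g'(Z)\{g'(Z)-g'(Z_r)\}\big]\,dr\to0
$$

by (M1) and the Cauchy–Schwarz inequality. The sum of the $\mathcal E$'s over either half therefore tends to zero in $\mathbb P_\theta$-probability. By (M2) it does so given $X\ge-1$. ∎

**Lemma 4.2.** *Let $g$ be convex with $0\le\theta g'(u)\le u^+$, and let $\Lambda=N\gamma$. Suppose that, for some $\Omega\ge1$ with $\Lambda/\Omega\to\infty$,*

$$
\mathbb E_\theta\big[g'(Z)^2e^{Z^2/(8\Omega)}\big]\le C\,\mathbb E_\theta g'(Z)^2. \tag{4.8}
$$

*Then* (M1) *holds, and for $\rho=1-1/(2\Omega)$,*

$$
\mathbb P\{X\ge-1,X'\ge-1\}\le e^{1-\ell-c\Lambda/\Omega}. \tag{4.9}
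$$

**Proof.** By (4.8), $N\mathbb E_\theta[\theta g'(Z)]^{2k}\le C_k\Lambda\Omega^{k-1}$. Also $|g(\rho Z)-g(Z)|\le(1-\rho)|Z|g'(Z)$, so the second quantity in (M1) is $O(\Omega/\Lambda)$.

For the third, let $V_\pm=Z\pm[(1-\rho)|Z|+|\varepsilon\xi|]$. Since $g'$ is nonnegative and increasing,

$$
[g'(\rho Z+\varepsilon\xi)-g'(Z)]^2\le g'(V_+)^2-g'(V_-)^2 .
$$

Given $\xi$, each of $V_\pm$ is an increasing piecewise linear function of $Z$ with slopes $1\pm(1-\rho)$. Moreover $|(\log\varphi_\theta)'(u)|\le|u|$. So the conditional density of $V_\pm$ at $u$ lies between $e^{-\chi}\varphi_\theta(u)$ and $e^{\chi}\varphi_\theta(u)$, where

$$
\chi(u,\xi)=C(\Omega/\Lambda)^{1/2}(1+u^2/\Omega+\xi^2).
$$

The third quantity in (M1) is therefore at most $2\mathbb E_\theta[(1+\xi^2)g'(Z)^2\sinh\chi(Z,\xi)]$. By (4.8) this is $O((\Omega/\Lambda)^{1/2})\,\mathbb E_\theta g'(Z)^2$.

Now take $\rho=1-1/(2\Omega)$. By (4.8), at least half of $\mathbb E_\theta g'(Z)^2$ comes from $0\le Z\le C\sqrt\Omega$. For such $Z$, and for $\xi$ above a suitable constant, $Z'-Z\ge\Omega^{-1/2}$. Convexity then gives $Y'-Y\ge g'(Z)\Omega^{-1/2}$. By (4.7), $\mathbb E_\theta h\le1-c\gamma/\Omega$, and (4.6) gives (4.9). ∎

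### 4.4. The mixture scores

Let $g$ be one of the scores (3.1). Put

$$
s=1/(1-\theta),\qquad \Omega=L+s,\qquad z=z(u)=(u^+)^2/2-L .
$$

Call a sensor *active* if $z>0$. Let $a=\mathbb P_\theta\{z(Z)>0\}$ and $J=\theta^2Na$.

Both scores satisfy $z^+\le g\le\min\{z^++\log2,\ L+z\}$. Also $g'(u)=u^+\sigma(u)$, where $\sigma=e^{z-g}$ for the first score and $\sigma=1\{z>0\}$ for the second. The function $\sigma$ is increasing, so $g$ is convex, and $1/2\le\sigma\le1$ on the active set. By a change of variables, the density of $Y$ under $\mathbb P_\theta$ at $y=g(u)>0$ is

$$
f_\theta(y)=\frac{p_0e^{-y/s-\psi}}{\sqrt{2\pi}\,u\,\sigma(u)^2}, \tag{4.10}
$$

which is decreasing in $y$. On the inactive set, $g\le e^z1\{u>0\}$ and $\sigma\le e^z$, and

$$
\mathbb E[e^{2z(Z)};\,0<Z\le\sqrt{2L}]=\frac{p_0}{\sqrt{2\pi}}\int_0^{\sqrt{2L}}e^{u^2/2-L}\,du\le\frac{Cp_0}{\sqrt{L+1}}. \tag{4.11}
$$

**Lemma 4.3.** *Uniformly in $p_0\in(0,1]$ and $\theta\in(0,1)$, (4.8) holds, $f_\theta\asymp a/s$ on $[s,2s]$, $\mathbb E_\theta Y^3\le Cas^3$, and*

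$$
a\asymp\min(1,p_0s/\sqrt\Omega),\qquad \omega^2\asymp Js^2,\qquad N\gamma\asymp J\Omega,\qquad \ell\asymp Js .
$$

*If $\theta\ge1/2$, $r>0$ and $\delta^2=r/(2L+2r)$, then for $j\ge1$,*

$$
\mathbb P\big\{X\ge-1,\ X'\ge-1,\ \#\{n:z(U_n)\ge r\}\ge j\big\}\le e^{1-\ell}\big(CNa\,e^{-r/16}/j\big)^j. \tag{4.12}
$$

**Proof.** We have $e^\psi(1-a)\asymp1$ and

$$
e^\psi a\asymp p_0\int_0^\infty e^{-z/s}(L+z)^{-1/2}\,dz\asymp p_0s/\sqrt\Omega .
$$

This gives the order of $a$. It also shows that, on the active set, the densities of $z$ and of $Y$ under $\mathbb P_\theta$ are both of order

$$
\frac as\Big(\frac{\Omega}{L+z}\Big)^{1/2}e^{-z/s}. \tag{4.13}
$$

In particular $f_\theta\asymp a/s$ on $[s,2s]$. By (4.11), the inactive set contributes $O(a)$ to $\mathbb E_\theta Y^2$ and $\mathbb E_\theta Y^3$, and $O(aL)$ to $\mathbb E_\theta g'^2$. Integration of (4.13) now gives $\mathbb E_\theta Y^k\le Cas^k$ for $k=2,3$, $\mathbb E_\theta g'^2\asymp a\Omega$, and (4.8). The lower bound on $f_\theta$ gives $\ddot\psi\asymp as^2$.

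Writing $a=a(s)$, we obtain

$$
\ell=N\int_0^\theta\vartheta\,\ddot\psi(\vartheta)\,d\vartheta\asymp N\int_1^s(1-1/t)\,a(t)\,dt\asymp N\theta a(s-1)=Js .
$$

For the lower bound in the last comparison, restrict the integral to $t\ge(1+s)/2$.

For (4.12), put $\alpha=\theta/2\in[1/4,1/2]$. Then

$$
\mathbb E[e^{\alpha Z'^2/2}\mid Z=u]=(1-\alpha\delta^2)^{-1/2}\exp\frac{\alpha\rho^2u^2}{2(1-\alpha\delta^2)}\le2e^{\alpha(1-\delta^2/2)u^2/2}.
$$

Hence $h(u)\le C(e^{-\alpha z}+e^{-\alpha\delta^2u^2/4})\le Ce^{-r/16}$ when $z\ge r$. In (4.6), sum over the $\binom Nj$ choices of $j$ such sensors, and apply (4.7) to the others. ∎

To prove Theorem 1 it suffices to consider three kinds of sequences: $J\to\infty$; $J$ bounded and $N\to\infty$; and $N$ constant. We shall see that they fall under (a), (b) and (c), respectively. In each case we apply Proposition 1 with some $\Lambda\asymp N\gamma+L$, so that (C5) is the last assumption in (4.1).

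### 4.5. Many contributing sensors

Suppose $J\to\infty$. Then $N\to\infty$. Also $J\le Na\le C\kappa s$, so $\eta^2\ge cJ^2\to\infty$. Take $\Lambda=N\gamma\asymp J\Omega$. Lemmas 4.2 and 4.3 give (M1), and we now verify (M2).

Call a sensor *marked* if $Y\in[s,2s]$. This has $\mathbb P_\theta$-probability $a'\asymp a$. Let $\mathcal B$ be the event that some half has fewer than $Na'/8$ marked sensors. Then $\mathbb P_\theta(\mathcal B)\le Ce^{-cNa}$.

For a marked sensor, $Y/s$ has a decreasing density on $[1,2]$ that is bounded above and below. Its characteristic function is therefore bounded in modulus by $\min\{C/|t|,\,1-c\min(1,t^2)\}$, and hence by $(1+c't^2)^{-1/2}$. By Fourier inversion, a sum of $K\ge3$ such variables has a density bounded by $C/\sqrt K$, with derivative bounded by $C/K$.

Condition on the set of marked sensors and on the unmarked values. Since $\omega\asymp\theta s\sqrt{Na}$, we find that the $\mathbb P_\theta$-law of $X/\omega$, restricted to $\mathcal B^c$, has a uniformly bounded and uniformly Lipschitz density. Lyapunov's ratio is $O((Na)^{-1/2})$, so this density converges to $\phi$ locally uniformly. Hence

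$$
\mathbb P\{X\ge y,\mathcal B^c\}=e^{-\ell}\,\mathbb E_\theta[e^{-X};X\ge y,\mathcal B^c]\sim q_0e^{-y}.
$$

On $\mathcal B^c$, the marked sensors of one half alone give $X$ a conditional density at most $C/\omega$. This proves the second requirement of (M2).

The third requirement is

$$
\mathbb E_\theta[We^{-X};X\ge-1,\mathcal B]=o(1/\omega). \tag{4.14}
$$

The bound on $\mathbb P_\theta(\mathcal B)$ alone is insufficient, since $J$ may diverge arbitrarily slowly compared with $s$. Let $\Sigma$ be the sum of the scores of the active sensors, and let $\bar\Sigma=\mathbb E_\theta\Sigma\asymp Nas$. Note that $\mathbb E_\theta W^2\le C$ by (M1).

If $X\ge-1$ and $\Sigma<\bar\Sigma/2$, the sum of the inactive scores exceeds its mean by at least $\bar\Sigma/2-1/\theta\ge\bar\Sigma/4$. Its terms lie in $[0,\log2]$ and have total variance $O(Na)$. By Bernstein's inequality and the Cauchy–Schwarz inequality, this event contributes $O(e^{-cNas})=o(1/\omega)$ to (4.14).

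On the complementary event, insert the factor $2\Sigma/\bar\Sigma\ge1$ and expand $\Sigma$ over the sensors. Let $W_n$ and $\mathcal B_n$ be defined as $W$ and $\mathcal B$, but omitting sensor $n$. Then $W\le C(1+Y_n/s)^3W_n$, $\mathcal B\subset\mathcal B_n$, and $\mathbb P_\theta(\mathcal B_n)\le Ce^{-cNa}$. On the active set $\Omega/(L+z)\le1+s/y$, so (4.13) gives

$$
y(1+y/s)^3f_\theta(y)\le Ca .
$$

Integrating first over $Y_n$, we bound the remaining contribution to (4.14) by

$$
\frac{Ca}{\theta\bar\Sigma}\sum_n\mathbb E_\theta[W_n;\mathcal B_n]\le\frac{C}{\theta s}\,e^{-cNa}=o(1/\omega).
$$

Thus Lemma 4.1 gives (C1)–(C3), with $R=1$ and $q\sim q_0$.

For (C4), observe that $e^{-\ell}\le Cq\omega\le Cq\Lambda$. Also $\Lambda\le C\ell(1+L)$, so $\log\Lambda=o(\ell)$ by (4.1).

If $s$ is bounded, use (4.9) with $\mathcal G=\mathbb R^N$. Here $\tau\asymp J\asymp\ell$.

If $s\to\infty$, take $\mathcal G=\mathcal B^c$, and use (4.12) with $r=s/2$ and $j=\lceil Na'/8\rceil$. Its right-hand side is at most $e^{-\ell-cJs}$, and $\tau\asymp\Lambda s/\Omega\asymp Js\asymp\ell$.

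In both cases (C4) follows. Proposition 1 now proves the theorem, with $\lambda\sim\lambda_0$.

### 4.6. Few contributing sensors

Suppose $J$ is bounded. Since $Js\asymp\ell\to\infty$, we have $s\to\infty$ and $\theta\to1$. We shall use the following observation when $1-\rho=O(1/\Lambda)$:

$$
\text{if }z(Z)\to\infty\text{ in probability and }Z^2=O_p(\Lambda),\text{ then }\mathcal E\to0\text{ in probability.} \tag{4.15}
$$

Indeed $(Z'^2-Z^2)/2=\delta Z\xi-(1-\rho)Z^2+o_p(1)$, while $g(u)-z(u)\to0$ and $g'(u)/u\to1$ as $z(u)\to\infty$.

**The case $N\to\infty$.** Here $Na$ is bounded and $a\to0$, so $Np_0s/\sqrt{L+s}$ is bounded. As $Np_0\ge c$, we obtain

$$
L\to\infty,\qquad s=O(\sqrt L),\qquad \kappa s=O(1),\qquad cL^{-1/2}\le\kappa\to0,\qquad N\ge ce^L .
$$

Let $\mu=N\mathbb E[Y;z\le0]$, which is $O(\kappa L)$, and put $d=b-\mu$. From (4.10) and (4.11),

$$
\begin{aligned}
N(e^\psi-1)&=\theta\mu+\kappa s(1+o(1)), & N\mathbb E[Ye^{\theta Y}]&=\mu+\kappa s^2(1+o(1)),\\
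N\mathbb E[Y^2e^{\theta Y}]&\sim2\kappa s^3, & N\mathbb E[g'(Z)^2e^{\theta Y}]&\sim2\kappa sL .
\end{aligned}
$$

In particular $e^\psi=1+O(L/N)$, and the errors in passing to $\psi$ and its derivatives are exponentially small in $L$. It follows that

$$
d\sim\kappa s^2,\qquad \ell=d-2\kappa s+o(1),\qquad \omega^2\sim2\kappa s^3,\qquad N\gamma\sim\kappa sL .
$$

Thus $\eta\sim\kappa s$ is bounded, $d=O(\sqrt L)$, $d/\log L\to\infty$, and

$$
\kappa e^{-d}\sim q_0\sqrt{4\pi\eta}\;\eta\,e^{-2\eta}. \tag{4.16}
$$

Take $\Lambda=L$, and assume that $\eta$ converges to some $\eta_*\ge0$.

We now work under $\mathbb P$. A sensor is active with probability asymptotic to $\kappa/N$. The probability that exactly $j$ sensors are active is therefore at most $(2\kappa)^j/j!$, and is asymptotic to $\kappa^j/j!$ for fixed $j$. Condition on the set of active sensors.

Let $\mu+B$ be the sum of the inactive scores, and let $H$ be the sum of $g'^2/(2L)$ over the inactive sensors. Both sums have independent terms in $[0,1]$. By (4.11), the variance of $B$ and the mean of $H$ are $O(\kappa)$. The mean of $B$ is at most $o(1)$, and it is $o(1)$ for fixed $j$. Hence $\mathbb Ee^{4B^+}$ and $\mathbb EH^6$ are bounded uniformly in $j$, and for fixed $j$ both $B$ and $H$ tend to zero in probability.

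By (4.10) with $\theta=0$, the active scores are independent with a density that is at most $Ce^{-y}$, and is asymptotic to $e^{-y}$ uniformly on $[\sqrt d,2d]$. A sum of $j$ standard exponential variables exceeds $x$ with probability at most $e^{-x}\sum_{i<j}(x^+)^i/i!$. Consequently, for $j\ge1$ and $y\ge-2$,

$$
\mathbb P\{G\ge b+y\mid\text{active set, inactive coordinates}\}\le C^jd^{\,j-1}e^{-d-y/2+B^+}. \tag{4.17}
$$

For $j=0$ we have $\mathbb E[1+H^3;B\ge d-2]\le Ce^{-2d}=o(\kappa e^{-d})$, which is negligible below.

Fix $j\ge1$. Given that a sum of $j$ standard exponentials exceeds $d+O(1)$, all its terms lie in $[\sqrt d,2d]$ with probability tending to one. So for bounded $y-B$ the left-hand side of (4.17) is asymptotic to $d^{j-1}e^{-d-y+B}/(j-1)!$. Using (4.17) for uniform integrability, we get

$$
\mathbb P\{G\ge b+y,\ j\text{ active sensors}\}\sim\kappa e^{-d-y}\frac{\eta^{2j-2}}{j!\,(j-1)!}. \tag{4.18}
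$$

The bound (4.17) also permits summation over $j$, and in particular $q\asymp\kappa e^{-d}$.

Given the event in (4.18), the active scores lie in $[\sqrt d,2d]$ with probability tending to one. By (4.17), this conditioning multiplies the law of the inactive coordinates by a density at most $C_je^{B^+}$. It therefore preserves convergence in probability of functions of these coordinates and of $\xi$. Thus $Q/L\to j$ in conditional probability, and (C1) holds with

$$
\mathbb P\{R=j\}\ \propto\ \frac{\eta_*^{\,2j-2}}{j!\,(j-1)!},\qquad j\ge1,
$$

where $R=1$ if $\eta_*=0$. Since $Q\le jL+G+LH$ and $b=O(L)$, (4.17) also gives (C2).

For (C3), the active sensors are covered by (4.15). A fixed set of $N-j$ sensors is entirely inactive with probability tending to one. Hence its total score is $\mu+o_p(1)$ at both $U$ and $U'$, and this remains true given that it is inactive at $U$. The other two terms of $\mathcal E$, summed over these sensors, are $O_p(\sqrt H)$ and $O(H)$. The inactive sensors therefore contribute $o_p(1)$, also given the event in (4.18).

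For (C4), let $r=(d\log L)^{1/2}$, and let $\mathcal G$ be the set where $\max_nz(U_n)\ge r$. For fixed $j$ the active scores sum to at least $d-O_p(1)$, and $r=o(d)$, so the first part of (C4) holds. Apply (4.12) with $j=1$. Here $\tau\asymp r$, $r/\log L\to\infty$, and $e^{-\ell}\le Cq\sqrt L$, which gives the second part.

Proposition 1 now applies. Substituting (4.18) and (4.16) into $\lambda\sim q\,\mathbb ED(RL)$ gives (b).

**The case of constant $N$.** Here $L$ is bounded, and (4.10) gives $e^\psi\sim p_0\sqrt s/2$, $\dot\psi\sim\gamma\sim s/2$ and $\ddot\psi\sim s^2/2$. Therefore $N\gamma\sim b\to\infty$ and

$$
q_0\sim(p_0/2)^N(2b/N)^{N/2-1}e^{-b+N/2}/\sqrt{\pi N}.
$$

Take $\Lambda=b$. The difference $G(U)-|U^+|^2/2$ is bounded. Given $|U^+|^2/2\ge b-C$, the direction of $U$ is asymptotically uniform on the positive orthant, because the other orthants contribute chi-square tails with fewer degrees of freedom. The overshoot has bounded moments. In particular every coordinate tends to infinity in conditional probability, and $G=|U|^2/2-NL+o_p(1)$. Hence

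$$
\mathbb P\{X\ge y\}\sim(p_0/2)^Nb^{N/2-1}e^{-b-y}/\Gamma(N/2)\sim c_Nq_0e^{-y}.
$$

This gives (C1) with $R=1$. The inequality $Q\le|U^+|^2/2$ gives (C2), and (4.15) gives (C3).

Finally, $X\ge-1$ forces $\max_nz(U_n)\ge b/(2N)$. So (4.12) with $j=1$ and $r=b/(2N)$ gives (C4), since $\tau\asymp b$ and $e^{-\ell}\le Cbq$. Proposition 1 yields (c), and the proof of Theorem 1 is complete. ∎

## 5. Other scores

The same argument removes the smoothness, monotonicity and maximal window assumptions from Theorem 1 of [18] for a general fixed score, with the growth condition now placed on $g'$. It also applies to the score (3.2).

**Theorem 2.** *Assume $N\gamma(m_1-m_0)/m_0\to\infty$ and one of the following.*

(a) *The score $g$ is fixed, nonconstant and continuous. It is continuously differentiable off a finite set, with $|g'(u)|\le Ce^{C|u|}$. Also $N\to\infty$, and $b/N=\dot\psi(\theta)$ for a fixed $\theta>0$ near which $\psi$ is finite.*

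(b) *The score is (3.2), $p_0\to0$, $0<\theta\le1$ and $\ell/\log L\to\infty$.*

*Then $\lambda_0T$ is asymptotically standard exponential, and $\mathbb ET\sim1/\lambda_0$.*

**Proof.** Take $\Lambda=N\gamma$. Condition (M2), with $\mathcal B$ empty, follows if for each $t>0$,

$$
\sup_x\big|\omega\,\mathbb P_\theta\{x<X\le x+t\}-t\phi(x/\omega)\big|\to0, \tag{5.1}
$$

and the corresponding statement holds for each half.

In case (a), $Y$ has a fixed nonlattice law with finite variance, and (5.1) is Stone's local limit theorem [17]. Since $\Lambda\asymp N$, (M1) follows by dominated convergence. At $\rho=1/2$, (4.7) is a constant less than one. As $e^{-\ell}\le Cq\sqrt N$, (4.6) gives (C4) with $\tau\asymp N$.

In case (b), put $z=(u^+)^2/4-L$. The score is convex, with $g'(u)\le u^+/2$, $g'(u)\asymp u^+\min(1,e^z)$ and $|g|\le C\min(1,e^z)+z^+$. On $[\sqrt L,2\sqrt L]$ we have $g\asymp e^z$. For $u>0$, $\varphi_\theta(u)\asymp p_0^2e^{-2z+\theta z^+}$. Integration gives, uniformly in $0\le\theta\le1$,

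$$
\mathbb E_\theta|Y|\le Cp_0,\qquad \ddot\psi\asymp p_0^2L^{1/2},\qquad \mathbb E_\theta|Y|^3\le Cp_0^2L^{-1/2},\qquad \mathbb E_\theta g'^2\asymp p_0^2L^{3/2},
$$

together with (4.8) for $\Omega=L$. Consequently $\ell\asymp\omega^2\asymp\theta^2Np_0^2\sqrt L$, $N\to\infty$, and $\Lambda\asymp\ell L$.

The Berry–Esseen bound for the whole sum, and for each half, is $O(1/(L\omega))$. This gives (5.1). Lemma 4.2 gives (M1), and (4.9) gives (C4), since $\tau\asymp\ell$ and $\log\Lambda=o(\ell)$.

In both cases Lemma 4.1 and Proposition 1 finish the proof. ∎

**Remark.** Since $\ell$ increases with $\theta$, the condition $\theta\le1$ in (b) holds when $\ell\le cNp_0^2\sqrt L$. This includes the choice $p_0\asymp(\ell/N)^{1/2}\to0$, for which Chan [4] proves optimality of the delay. His rule also uses geometrically spaced long windows, whereas Theorem 2 concerns an interval of window lengths.

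## 6. Discussion

The approximation of Xie and Siegmund remains asymptotically exact far outside the regime in which it was derived. It holds for unlimited windows, for polynomially small $p_0$, and for run lengths as short as any fixed positive power of $N$, provided that many sensors contribute to a false alarm.

When few sensors contribute, it fails for two reasons. The saddlepoint approximation to the tail probability at a single window is no longer exact. In addition, the speed at which the statistic moves between neighboring windows depends on the random number of active sensors. The expectation that defines $\lambda$ accounts for both effects.

Our results are first-order statements for normal observations, and they give no rate of convergence. We do not claim that the condition $\ell/\log(2+L)\to\infty$ is the weakest possible. Proposition 1 does not use the additive form of the statistic, so it may also apply to other ways of combining sensors.
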